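# Minimax selection of partial treatment history in marginal structural models using sums of local inverse probability weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal structural model (MSM) that involves only the last $m$ of $K$ treatments is easier to estimate than one that involves all of them. Seya, Taguri and Ishii proposed choosing $m$ by closed testing. Two questions remain: (i) how many subjects are needed to detect that $m$ is too small, and (ii) how to obtain valid confidence intervals when $m$ is unknown. We answer both using inverse probability (IP) weights that are added over short windows. We allow time-varying confounding, and we measure the persistence of treatment by the order $p$ of the probability of switching. For feedback from treatments to confounders of short range, and interactions of any order, we determine the minimax sample size for detecting a dependence of size $\varepsilon$ on the first $T=K-m$ treatments. It has order $pT/\varepsilon^2$ if their effects share a sign, and order $T^{3/2}/(p\varepsilon^2)$ if the sign may depend on the time point. It is at least exponential in $pT$ if either the signs or the feedback are unrestricted. For nonnegative interactions of bounded order, we also construct a finite-sample confidence interval for the effect of always versus never treating. It is valid for every $m$, and its length has optimal order when $m$ is small.

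## 1. Introduction

Patients with chronic diseases start and stop treatment in response to their condition, which earlier treatment has itself changed. IP-weighting of MSMs [2] removes the resulting confounding, but the variance of the weights typically grows exponentially with the number $K$ of time points. History-restricted MSMs [3] weight only the last $m$ time points. They recover the effect of sustained treatment if the earlier treatments do not matter. Seya, Taguri and Ishii [1] proposed testing this by comparing two weighted estimators. They justified the comparison when the effects have one sign and the treatments are positively associated, and they found by simulation that stronger association improves selection. Their work leaves two problems.

The first problem is the cost of selection. The theory in [1] lets the sample size grow with $K$ fixed. For large $K$ there are $2^{K-m}$ earlier histories, and it is not clear that any test can examine them with a moderate sample. The test of [1] can need exponentially many subjects even in a randomized trial with additive effects (Section 3.1).

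The second problem is inference when $m$ is unknown, which [1] lists as future work. A test may accept a value of $m$ that omits many small effects. An honest interval must account for their total.

For the first problem, we divide the early period into overlapping windows, about as long as a typical treatment spell. We randomize each window by its own short product of IP-weights, and add the resulting contrasts. The main step is an inequality showing that these local contrasts control the entire dependence on the early history, with a constant that does not involve $K$. We then prove matching lower bounds. Write $T=K-m$, and let $\ell$ be the number of time points over which a treatment can affect later treatment decisions directly or through covariates. The results are as follows.

| Restriction on the early effects | Minimax sample size for a dependence of size $\varepsilon$ |
|---|---|
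| One sign | $\asymp e^{\Theta(p\ell)}\,pT/\varepsilon^2$ |
| An unknown sign at each time point | $\asymp T^{3/2}/(p\varepsilon^2)$ when $p\ell$ is bounded |
| None | at least $c\,e^{cpT}$ |

With one sign, the cost is proportional to the number of treatment switches, however finely time is measured. With mixed signs, persistence raises the cost. In both cases the exponential factor comes from the range of the feedback, and it does not involve $m$.

For the second problem, we show that the same statistic bounds the effect omitted by each $m$. This gives an interval that is valid for all $m$ and shortens when the relevant history is short.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the methods and theorems, and Section 5 discusses their limitations. The appendices contain the proofs.

## 2. The data structure and estimand

We observe $n$ independent copies of
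$$O=(L(0),A(0),\dots,L(K-1),A(K-1),Y),$$
with arbitrary covariates $L(t)$, treatments $A(t)\in\{0,1\}$ and an outcome $Y\in[0,1]$. We write $\bar A(t)=(A(0),\dots,A(t))$, $\bar A=\bar A(K-1)$ and $\underline A(t)=(A(t),\dots,A(K-1))$. The probability of the treatment actually received,
$$\pi_t=f[A(t)\mid \bar L(t),\bar A(t-1)],$$
is taken as known. The effect of always versus never treating is $\theta^{(K)}=\mathbb E[Y^{1_K}]-\mathbb E[Y^{0_K}]$.

Let $U$ be an unobserved description of the subject that determines the potential covariates. We assume consistency **(A1)** and sequential exchangeability **(A2)** relative to $U$, as stated in Appendix A. Define
$$\gamma_U(\bar a)=\mathbb E[Y^{\bar a}\mid U].$$
The MSM is the average of $\gamma_U$. We take positivity in the following quantitative form.

**(A3)** For known $\kappa\in(0,1/4]$ and $p\in(0,1]$, we have $\kappa\le \mathbb P[A(0)=1\mid L(0)]\le1-\kappa$ and
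$$\kappa p\le \mathbb P[A(t)\ne A(t-1)\mid \bar L(t),\bar A(t-1)]\le\min\{p,1-\kappa\}\qquad(t\ge1).$$

For $p=1$ this is ordinary strict positivity. Small $p$ describes persistent treatment.

For $1\le m\le K$, put $T=K-m$. The hypothesis $H_0^{(m)}$ states that, almost surely, $\gamma_U$ depends only on the last $m$ treatments. Let $m^*$ be the smallest $m$ for which it holds. We measure its violation by
$$\Delta_m=\inf_{\gamma'}\ \mathbb E\big|\gamma_U(\bar A)-\gamma'(U,\underline A(T))\big|.$$
This is the mean absolute error of the best description of each subject's response by the last $m$ treatments. By (A3), $\Delta_m=0$ exactly when $m\ge m^*$. If $\bar A$ is independent of $U$, Jensen's inequality shows that $\Delta_m$ bounds the corresponding approximation error of the MSM. In general $\Delta_m$ is not identified. Our guarantees hold for every $U$ that satisfies the assumptions.

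## 3. Review of methods for selecting partial treatment history

### 3.1 Comparison of two IP-weighted estimators

The test of [1] compares estimators based on stabilized and restricted stabilized weights. Consider the main effect MSM $\psi_0+\sum_j\psi_ja(K-j)$. The difference between their limits is given in [1] as $\sum_{j>m}\psi_jq_j^{(m)}$, where $q_j^{(m)}$ measures the association of $A(K-j)$ with the last $m$ treatments. Distant effects are therefore discounted.

For example, suppose there are no covariates, $\bar A$ is a stationary symmetric Markov chain with switching probability $p<1/2$, and $Y=A(0)$. All effects are nonnegative, all associations are positive, and $m^*=K$. The test uses only $(Y,\underline A(T-1))$. The law of this pair is within total variation distance $(1-2p)^{T-1}$ of its law when $Y$ is an independent fair coin. Hence the power exceeds the size by at most $ne^{-2p(T-1)}$.

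### 3.2 Related tests

Bojinov, Simchi-Levi and Zhao [4] and Liu and Zhong [5] test the length of carryover in designed switchback experiments. We know of no minimax analysis under time-varying confounding.

The closest sample size results concern distributions on a cube. Rubinfeld and Servedio [6] and Adamaszek, Czumaj and Sohler [7] distinguish a monotone distribution from the uniform one with a sample essentially linear in the dimension, using the sum of the coordinates. This is the analogue of our one-sign problem with independent fair treatments, no covariates and $m=0$. The idea that one aggregate statistic detects all monotone alternatives comes from that literature.

Correlating the outcome with treatment residuals goes back to Robins's g-tests [8]. Weights on a few time points are used for lagged effects in mobile health [9]. Adaptation of confidence intervals under shape constraints is known in regression [10].

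## 4. The proposed methodology

We first state the assumptions and define the weights (Sections 4.1 and 4.2). We then give the tests (Sections 4.3 and 4.4), their optimality (Section 4.5) and the confidence interval (Section 4.6).

### 4.1 Assumptions on the effects and the feedback

We use one of two sign conditions.

**(B1)** Almost surely, $\gamma_U$ is nondecreasing in $a(t)$ for each $t\le K-2$.

**(B1)'** For each $t\le K-2$, $\gamma_U$ is either almost surely nondecreasing or almost surely nonincreasing in $a(t)$. The directions are unknown.

Condition (B1) follows from monotone treatment response [11]. The nonincreasing case is handled by replacing $Y$ with $1-Y$. Both conditions allow heterogeneous effects and interactions of every order. Under either, $m^*$ is also the length of the history on which the MSM depends, because a difference with one sign and mean zero vanishes.

These conditions are imposed given $U$, so they are stronger than their marginal versions. Under the constant effect form $Y^{\bar a}=\gamma(\bar a)+\text{error}$ used in Appendix C.1 of [1], the same-sign assumption of [1] for $m=1$ implies (B1), up to direction. Under that form, every main effect model satisfies (B1)'.

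We also use one of two feedback conditions, with an integer $\ell\ge1$.

**(B2)** $\mathbb P[A(t)=1\mid U,\bar A(t-1)]$ depends on $\bar A(t-1)$ only through its last $\ell$ coordinates.

**(B2)'** Suppose that $\bar a(t-1)\le\bar a'(t-1)$ coordinatewise and that their last $\ell$ coordinates agree. Then, given $U$, the law of $\underline A(t)$ after $\bar a'(t-1)$ stochastically dominates its law after $\bar a(t-1)$.

Condition (B2) allows feedback of either sign, and covariates with arbitrary serial dependence through $U$. It implies (B2)'. Condition (B2)' also holds, with $\ell=1$, for feedback of unlimited range if $\mathbb P[A(t)=1\mid U,\bar A(t-1)]$ is nondecreasing in the past treatments. This is a form of the positive association considered in [1].

### 4.2 Sums of local IP-weights

Put
$$q=\min\{p,1/2\},\qquad h=\lceil1/q\rceil,\qquad b=h+\ell.$$
The *reference chain* draws $A(0)$ by a fair coin and then switches with probability $q$ at each time. Let $g_t$ be the conditional probability it gives to the observed $A(t)$. Its transition probabilities are
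$$G_{s,t}(a,a')=\tfrac12\{1+(-1)^{a+a'}(1-2q)^{t-s}\}\qquad(0\le s\le t),$$
and we set $G_{-1,t}=1/2$. The *bridge* on an integer interval $[s,t)$ is the reference law on that interval given $A(s-1)$ and $A(t)$. For $s=0$ we condition on $A(t)$ only.

Fix $m$. Let $k$ be the number of recent treatments that we weight. The choice $k=m$ is always *admissible*. Under (B2), $k=\min\{m,\ell\}$ is also admissible. Define
$$w[s,t)=\prod_{s\le u<t}\frac{g_u}{\pi_u},\qquad B_s=\frac{w[s,T+k)}{2G_{s-1,T}(A(s-1),A(T))},$$
$$M=\max\{0,\lfloor(T-h)/b\rfloor\},\qquad J=\max\{M-1,0\},\qquad \sigma=Mb.$$
The intervals $I_j=[jb,t_j)$ and their weights are given by
$$t_j=(j+2)b-\ell,\quad W_j=B_\sigma\,w[jb,(j+2)b)\qquad(0\le j<J),$$
$$t_J=T,\quad W_J=B_{Jb}.$$
For $j<J$, the weight $W_j$ randomizes $I_j$ and the $\ell$ treatments after it. The factor $B_\sigma$ separates the recent treatments from the past. It allows at least $h$ time points for a change of treatment, which avoids the large weight attached to a switch at a specified time.

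Let $\varphi_j$ be the sum of the treatment residuals of the bridge:
$$\varphi_j=\sum_{t\in I_j}\{A(t)-\beta_{j,t}\},\qquad \beta_{j,t}=\mathbb P_{\rm ref}[A(t)=1\mid A(t-1),A(t_j)].$$
The proposed weight and its contrast are
$$W^{(m)}=\sum_{j=0}^JW_j\varphi_j,\qquad \tau_m=\mathbb E[W^{(m)}Y].$$
In particular $W^{(K)}=0$. Throughout,
$$\Gamma_m=\exp\{C_\kappa(1+p\ell+pk)\},$$
where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$. Appendix C.1 proves the following theorem.

**Theorem 1.** *Assume (A1)–(A3), and let $k$ be admissible.*

1. *$\mathbb E[(W^{(m)})^2]\le\Gamma_m(1+pT)$.*
2. *Under $H_0^{(m)}$, $\tau_m=0$.*
3. *Under (B1) and (B2)', $\tau_m\ge\Delta_m/\Gamma_m$.*

Statement 3 says that one number detects a dependence on the early history, wherever it occurs and whatever its form. Under (B2), the choice $k=\min\{m,\ell\}$ gives a bound on $\Gamma_m$ that is free of both $m$ and $K$.

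### 4.3 Closed testing procedure for selecting partial treatment history

We use the median-of-means estimator with $\lceil8\log(1/\delta)\rceil$ groups [12]. For a variable with second moment at most $v$, its error is at most
$$\operatorname{rad}(v,\delta)=8\sqrt{v\log(e/\delta)/n}$$
with probability at least $1-\delta$. If there are fewer observations than groups, the estimate $0$ has this property.

Let $\hat\tau_m$ be this estimator of $\tau_m$, with $\delta_m=\alpha/(2m^2)$. As in [1], we test in ascending order of $m$, and set
$$\hat m=\min\big\{m:\ \hat\tau_m\le\operatorname{rad}(\Gamma_m(1+pK),\delta_m)\big\}.$$

**Corollary 1.** *Assume (A1)–(A3), and use an admissible $k$ for each $m$. On an event of probability at least $1-\alpha$, $\hat m\le m^*$. Under (B1) and (B2)', on the same event,*
$$\Delta_{\hat m}\le16\,\Gamma_{\hat m}^{3/2}\sqrt{\frac{(1+pK)\log(2e\hat m^2/\alpha)}{n}}.$$

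Indeed, $\sum_m\delta_m<\alpha$, so we may take the event on which every $\hat\tau_m$ is within its radius of $\tau_m$. On this event $m^*$ is accepted, and $\tau_{\hat m}$ is at most twice its radius. Theorem 1 gives the bound. With $k=m$, the protection against overselection needs no assumption on signs or feedback.

### 4.4 Effects whose sign depends on the time point

Under (B1)', the terms of $\tau_m$ may cancel, so we keep the time points separate. Put
$$R_t=A(t)-\mathbb P_{\rm ref}[A(t)=1\mid A(t-1),A(t+1)],$$
with $A(t-1)$ omitted when $t=0$. Let $\Psi$ be the vector with coordinates $W_jR_tY/q$ for $0\le j\le J$ and $t\in I_j$. It has at most $2T$ coordinates. Writing $\Psi_i$ for its value on subject $i$, we reject $H_0^{(m)}$ when
$$\frac1{n(n-1)}\sum_{i\ne i'}\Psi_i^\top\Psi_{i'}>\frac{6\Gamma_m\sqrt T}{pn}.$$
Appendix C.2 proves the following theorem.

**Theorem 2.** *Assume (A1)–(A3) and (B2). Let $m<K$, $n\ge2$ and $k=\min\{m,\ell\}$. The test has size at most $1/4$. Under (B1)', its power is at least $3/4$ whenever*
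$$n\ge\frac{200\,\Gamma_m^3\,T^{3/2}}{p\,\Delta_m^2}.$$

A majority vote over $O(\log(1/\delta))$ independent samples of this size reduces both error probabilities to $\delta$. The test can then be used in Section 4.3. No assumption excluding cancellation between time points is needed.

### 4.5 Optimality

Consider a class of distributions satisfying (A1)–(A3) and (B2). Let $n^*$ be the smallest sample size at which some test of $H_0^{(m)}$ against $\Delta_m\ge\varepsilon$ has both error probabilities at most $1/4$ throughout the class. The test may use the treatment probabilities. Appendix C.3 proves the following theorem.

**Theorem 3.** *Let $T\ge2b$ and $0<\varepsilon\le1/5$. There are constants $c,C>0$, depending only on $\kappa$, for which the following hold.*

1. *Under (B1),*
$$c\,e^{cp\ell}\,\frac{pT}{\varepsilon^2}\le n^*\le C\,e^{Cp\ell}\,\frac{pT}{\varepsilon^2}.$$
2. *Under (B1)',*
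$$c\,\frac{T^{3/2}}{p\varepsilon^2}\le n^*\le C\,e^{Cp\ell}\,\frac{T^{3/2}}{p\varepsilon^2}.$$
3. *With no sign condition, $n^*\ge ce^{cpT}$. This holds even if the treatments follow the reference chain and $\gamma_U$ does not depend on $U$.*

Taking $\ell=\lfloor T/2\rfloor-h$ in statement 1 shows that (B1) alone still requires a sample exponential in $pT$. Some restriction on the signs and some restriction on the feedback are therefore both necessary.

The theorem also accounts for two observations in [1]. Stronger association between treatments improved selection in their simulations, and it made the individual coefficients hard to assess in their application. The factors $p$ and $1/p$ show that, for detecting early effects, both tendencies belong to the problem itself.

### 4.6 Confidence intervals when the treatment history is unknown

A small $\Delta_m$ does not by itself control $\theta^{(K)}$. The product of all $K$ treatments is rarely nonzero in the data, yet it has $\theta^{(K)}=1$. We therefore bound the order of the interactions, and impose the same-sign assumption of [1] given $U$.

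**(B3)** For a known $r\ge1$,
$$\gamma_U(\bar a)=\sum_{|S|\le r}\psi_S(U)\prod_{t\in S}a(t),$$
where $\psi_S(U)\ge0$ whenever $S$ contains a time $t\le K-2$.

Take $k=m$, put $\rho_m=(1-q)^{m-1}/2$, and define
$$\theta_m=\rho_m^{-1}\,\mathbb E\big[B_\sigma Y\{I(\underline A(T)=1_m)-I(\underline A(T)=0_m)\}\big].$$
For $i=1,\dots,\lceil K/h\rceil$, let $m_i=\min\{ih,K\}$. Estimate $\theta_{m_i}$ and $\tau_{m_i}$ by median of means with error probability $\alpha/(4i^2)$. Put
$$\varrho_i=\operatorname{rad}\big(\Gamma_{m_i}(1+pK),\alpha/(4i^2)\big),$$
$$\mathcal C=\bigcap_i\Big[\hat\theta_{m_i}-\varrho_i,\ \ \hat\theta_{m_i}+\varrho_i+\Gamma_{m_i}^r(\hat\tau_{m_i}+\varrho_i)\Big].$$
Appendix C.4 proves the following theorem.

**Theorem 4.** *Consider the class defined by (A1)–(A3), (B2)' and (B3). Let $K\ge r$, $\alpha\le1/5$ and $N=1+pK$.*

1. *For every distribution in the class, with probability at least $1-\alpha$, $\mathcal C$ contains $\theta^{(K)}$ and has length at most*
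$$\exp\{Cr(1+p\ell+pm^*)\}\sqrt{\frac{N\log(e/\alpha)}n},$$
*where $C$ depends only on $\kappa$.*
2. *Take any interval with coverage $1-\alpha$ throughout the class. At some distribution with $m^*=1$, its length is at least $c\min\{1,\sqrt{N/n}\}$ with probability at least $1/2$. At some distribution in the class, its length is at least $c_r\min\{1,\sqrt{N^r/n}\}$ with probability at least $1/2$.*
3. *If coverage is required without the sign restriction in (B3), the second lower bound holds at a distribution with $m^*=1$.*

*Here $c>0$ is absolute and $c_r>0$ depends only on $r$.*

Thus every valid interval needs at least order $N^r$ subjects to be short in the worst case. When $pm^*$ and $p\ell$ are bounded, $\mathcal C$ needs only order $N$, which is optimal. Statement 3 shows that the sign restriction is what makes this adaptation possible.

## 5. Concluding remarks

We have determined the sample size needed to test how far back the effects of a time-varying treatment reach, including its dependence on the persistence of treatment. Under sign and feedback restrictions, sums of local IP-weights attain it. They also give finite-sample inference on the effect of sustained treatment when the relevant history is unknown.

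The results have several limitations. The treatment probabilities are known, the outcome is bounded, and all switching probabilities have a common order. The constants are conservative, and we have not studied the procedures numerically. For fixed $K$, a studentized mean of $W^{(m)}Y$ gives an asymptotically valid test without these constants.

Three questions remain open. We do not know the exact constant in the exponent $e^{\Theta(p\ell)}$. We do not know whether the factor exponential in $pm$ is necessary when only (B2)' holds. The theory for estimated treatment probabilities also remains to be developed.

## Appendix A. Identifiability assumptions

**(A1)** Consistency: $Y=Y^{\bar A}$, and each $L(t)$ is a function of $(U,\bar A(t-1))$.

**(A2)** Sequential exchangeability: $(U,Y^{\bar a})\perp A(t)\mid\bar L(t),\bar A(t-1)$ for all $t$ and $\bar a$.

Both hold in a structural causal model with independent errors, such as the one in Theorem 4 of [1], with $U$ the collection of errors of the covariates. They imply that, given $U$, the treatments have transition probabilities $\pi_t$ and are independent of $Y^{\bar a}$. Hence
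$$\mathbb E[Y\mid U,\bar A]=\gamma_U(\bar A).$$

## Appendix B. Preparation of proofs

### B.1 Additional notation

We write $x\lesssim y$ if $x\le\exp\{C(1+p\ell+pk)\}\,y$ for some $C$ depending only on $\kappa$. The constant $C_\kappa$ is chosen last, to cover the finitely many such bounds.

*Block $j$* is $[jb,(j+1)b)$, for $0\le j<M$. The treatments before time $jb$ are denoted by $H_j$. The *observed law* is the unweighted law of the treatments given $U$. Let $\chi_t=I(A(t)\ne A(t-1))$, with $\chi_0=0$. Under the reference chain, the $\chi_t$ with $t\ge1$ are independent Bernoulli$(q)$ variables. Note that $1\le ph\le3$ and $T-\sigma<b+h$.

We use four elementary facts. Those concerning the observed law hold given $U$ and any earlier history.

**(F1)** If $t-s\ge h$ or $s=-1$, then $0.43\le G_{s,t}\le0.57$. This follows from $(1-2q)^h\le e^{-2}$.

**(F2)** The observed law of a block has density at most $D=2e^{2pb}$ with respect to its reference law. Indeed, $\pi_0/g_0\le2$ and $\pi_t/g_t\le e^{2p}$ for $t\ge1$.

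**(F3)** Let $a\in\{0,1\}$ and $c_0=\kappa e^{-pb/\kappa}$. Under the observed law, the last $\ell$ treatments of a block all equal $a$ with probability at least $c_0$. If the block is the first one, or is preceded by $a$, then the whole block equals $a$ with probability at least $c_0$.

To see this, note that each probability of not switching is at least $(1+p/\kappa)^{-1}\ge e^{-p/\kappa}$. If the block is preceded by $1-a$, sum over the $h$ paths whose only switch is at one of its first $h$ times, and use $ph\ge1$.

**(F4)** By the same bounds on $\pi_t$,
$$w[s,t)\le\kappa^{-1}e^{p(t-s)/\kappa}\prod_{s\le u<t}\kappa^{-\chi_u}.$$

### B.2 The pseudo-populations

Put $X=\underline A(T)$. Given $U$, weighting by $w[s,t)$ replaces the transitions on $[s,t)$ by reference transitions. The denominator of $B_s$ then makes $A(T)$ a fair coin, independent of the treatments before $s$.

Weighting by $B_s$ therefore gives the following law, conditionally on $U$:

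- The treatments before $s$ have their observed law.
- The vector $X$ is independent of them, and its law does not depend on $s$.
- Given both, the treatments on $[s,T)$ form a bridge.

If $k<m$, this description uses (B2), under which the transitions from time $T+\ell$ onward do not involve treatments before $T$.

Let $\mathbb E^*$ and $\mathbb E_j$ denote expectation after weighting by $B_\sigma$ and $W_j$, respectively. The law of $(U,X,H_j)$ is the same under both. Let $\langle\cdot\rangle_j$ denote the bridge average over the treatments in $I_j$, with all other arguments fixed.

Fix $(U,X)$. For a function $F$ on $\{0,1\}^T$, define
$$V_j=\mathbb E^*[F\mid U,X,H_j],\qquad F_j=V_{j+2}\ \ (j<J),\qquad F_J=F,$$
$$e_j=\mathbb E_j\big[\,|F_j-\langle F_j\rangle_j|\ \big|\ U,X,H_j\big].$$

Call $\eta_j$ a *local score* if it depends only on the treatments in $I_j$ and at its two neighbouring times, and $\langle\eta_j\rangle_j=0$. Both $\varphi_j$ and the $R_t$ with $t\in I_j$ are local scores. For $F=\gamma_U(\cdot,X)$, iterated expectation gives
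$$\mathbb E[W_j\eta_jY]=\mathbb E_j\big[\langle\eta_jF_j\rangle_j\big].\tag{B.1}$$

### B.3 Inequalities within one window

Let $\partial_tV$ be the change in $V$ when $a(t)$ is changed from $0$ to $1$. Let $v_t$ be the reference variance of $A(t)$ given its neighbours.

**Lemma 1.** *Fix the endpoints of the bridge on $I_j$, and omit $j$ from the notation. Let $V$ be a function of the bridge.*

1. *If $V$ is nondecreasing, then $\langle|V-\langle V\rangle|\rangle\le2\langle\varphi V\rangle$.*
2. *For every $V$, $\langle|V-\langle V\rangle|\rangle\le(10/q)\sum_{t\in I}\langle v_t|\partial_tV|\rangle$.*

*Proof.* We begin with statement 1. The bridge is a Markov chain. Since $q\le1/2$, its probability $\beta_t$ is nondecreasing in $A(t-1)$. Its continuations can therefore be coupled monotonically in the current value.

First let $V$ be a nondecreasing indicator. Its martingale expansion is
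$$V-\langle V\rangle=\sum_t\{A(t)-\beta_t\}d_t,$$
where $d_t$ is the difference between the conditional means of $V$ after $A(t)=1$ and after $A(t)=0$. The coupling gives $0\le d_t\le1$. Hence
$$\langle\varphi V\rangle=\sum_t\langle\beta_t(1-\beta_t)d_t\rangle\ge\sum_t\langle\beta_t(1-\beta_t)d_t^2\rangle=\operatorname{Var}(V)=\tfrac12\langle|V-\langle V\rangle|\rangle.$$
For general $V$, apply this to $I(V>y)$, integrate over $y$, and use the triangle inequality.

For statement 2 we use canonical paths [13]. Let $\omega$ and $\omega'$ be independent bridges. Replacing $\omega$ by $\omega'$ from left to right gives
$$\langle|V-\langle V\rangle|\rangle\le\sum_t\mathbb E\big[I(\omega_t\ne\omega'_t)\,|\partial_tV(\omega'_{<t},\omega_{>t})|\big].$$
Given $\omega'_{t-1}=a$, $\omega_{t+1}=a'$, $\omega_t$ and $\omega'_t$, the pair $(\omega'_{<t},\omega_{>t})$ has the law of the corresponding parts of one bridge given the neighbours $(a,a')$. It is thus enough to show that
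$$\mathbb P[\omega'_{t-1}=a,\ \omega_{t+1}=a',\ \omega_t\ne\omega'_t]\le\frac{10}q\,\mathbb P[\omega_{t-1}=a,\ \omega_{t+1}=a']\,v_t.\tag{B.2}$$
For $t=0$ there is no left neighbour, and (B.2) follows from $v_0=q(1-q)$.

Let $t\ge1$. Let $Z\ge0.43$ be the reference transition probability between the two endpoints. Let $\lambda$ be the product of the transition probabilities from the left endpoint to $a$ at time $t-1$, and from $a'$ at time $t+1$ to the right endpoint. Bounding the other two transition probabilities involving an endpoint by one, the left side of (B.2) is at most $\lambda x/Z^2$. The right side equals $(10/q)\lambda y/Z$. Here
$$\begin{aligned}
a\ne a':&\quad x=q^2+(1-q)^2, & y&=q(1-q)/2,\\
a=a':&\quad x=2q(1-q), & y&=\frac{q^2(1-q)^2}{q^2+(1-q)^2}.
\end{aligned}$$
In both cases $x\le4y/q$. Since $4/Z\le10$, (B.2) follows. ∎

### B.4 From windows to the entire history

The next lemma is an $L^1$ Poincaré inequality, proved by a Doeblin-type contraction. It does not require the observed treatments before time $\sigma$ to be Markov or mixing.

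**Lemma 2.** *For every $F$, conditionally on $(U,X)$,*
$$\mathbb E^*|F-V_0|\lesssim\sum_{j=0}^J\mathbb E^*e_j.$$

*Proof.* All statements are conditional on $(U,X)$. If $M=0$, the left side equals $e_0$. Assume $M\ge1$.

Write $u_j=\langle F_j\rangle_j$. For $j<J$, it is a function of $H_j$ and of the last $\ell$ treatments $z$ of block $j+1$. The function $u_J$ depends only on $H_J$. We will use two comparisons, each given the history $H_j$ with the relevant $j$.

(a) Let $j<J$. If a law for blocks $j$ and $j+1$ has density at most $x$ with respect to the reference law, its mean of $|F_j-u_j|$ is at most $xe_j$.

(b) Suppose that block $J$ has density at most $x$ with respect to the reference law, and is followed by the bridge on $[\sigma,T)$. By (F1), the density with respect to the bridge on $I_J$ is at most $xG_{Jb-1,T}/G_{\sigma-1,T}\le2x$. The mean of $|F_J-u_J|$ is then at most $2xe_J$.

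Let $\nu$ be the stationary reference law of $\ell$ consecutive treatments. By (F1), the reference law of the last $\ell$ treatments of a block lies between $\nu/2$ and $2\nu$, given any earlier history. By (F2) and (F3), their observed law $\mu^+$ satisfies
$$c_0\,\delta_{0_\ell}\le\mu^+\le2D\nu,\tag{B.3}$$
where $\delta_{0_\ell}$ is the point mass at $0_\ell$. Let $\mathcal M$ be the set of probability measures $\mu\le4D\nu$, and define
$$o_j=\sup_{\mu,\mu'\in\mathcal M}|\mu(u_j)-\mu'(u_j)|.$$
This is a function of $H_j$, and $o_J=0$.

*Step 1: a recursion for $o_j$.* Fix $j<J$, $H_j$ and $\mu\in\mathcal M$. Draw block $j$ from its observed law, and independently draw $z\sim\mu$. Fill the first $h$ times of block $j+1$ by a bridge. Continue afterwards with the transitions of $\mathbb E^*$. Denote this law by $\mathbb E_\mu$.

Given $H_{j+1}$, block $j+1$ has density at most $8D$ with respect to the reference law. Comparison (a) and (F2) give
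$$|\mathbb E_\mu F_j-\mu(u_j)|\le8D^2e_j.$$
By the tower property, $\mathbb E_\mu F_j=\mathbb E_\mu F_{j+1}$. Apply (a) to the next window, or (b) if $j+1=J$. Since $D\ge2$, in either case
$$\mathbb E_\mu\big[|F_{j+1}-u_{j+1}|\ \big|\ H_{j+1}\big]\le8D^2e_{j+1}.$$

If $j+1<J$, the conditional law of the last $\ell$ treatments of block $j+2$ satisfies (B.3). Because $c_0\le1/2$, it has the form $c_0\delta_{0_\ell}+(1-c_0)\tilde\mu$ with $\tilde\mu\in\mathcal M$. So changing $\mu$ changes $\mathbb E_\mu[u_{j+1}\mid H_{j+1}]$ by at most $(1-c_0)o_{j+1}$. If $j+1=J$, this conditional mean does not change at all.

The law of $H_{j+1}$ does not depend on $\mu$. Combining these bounds,
$$o_j\le16D^2\big(e_j+\mathbb E^*[e_{j+1}\mid H_j]\big)+(1-c_0)\,\mathbb E^*[o_{j+1}\mid H_j].$$
Taking expectations and summing over $j$ yields
$$\sum_j\mathbb E^*o_j\le\frac{32D^2}{c_0}\sum_j\mathbb E^*e_j.\tag{B.4}$$

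*Step 2: the martingale increments.* For $j<J$, let $\tilde V=\mathbb E^*[u_j\mid H_{j+1}]$. By (a) and (F2),
$$\mathbb E^*[|V_{j+1}-\tilde V|\mid H_j]\le D^2e_j.$$
By (B.3), the oscillation of $\tilde V$ given $H_j$ is at most $o_j$. Hence
$$\mathbb E^*[|V_{j+1}-V_j|\mid H_j]\le2D^2e_j+o_j.$$
Similarly, (b) gives $\mathbb E^*[|F-V_J|\mid H_J]\le4De_J$. Add these bounds and use (B.4). Since $D^2/c_0\lesssim1$, the lemma follows. ∎

### B.5 Second moments

Let $N_j=\sum_{t=jb}^{t_j}\chi_t$. For a local score $\eta_j$, let $m_2(\eta_j)$ be the maximum of $\mathbb E_{\rm ref}[\kappa^{-N_j}\eta_j^2]$ over the value preceding $I_j$.

**Lemma 3.** *We have $\mathbb E[B_\sigma^2\mid U,H_M]\lesssim1$. For any local scores,*
$$\mathbb E\Big[\Big(\sum_jW_j\eta_j\Big)^2\Big]\lesssim\sum_jm_2(\eta_j).$$

*Proof.* In the second moment of a weight, one factor $w$ changes the observed law to the reference law. We bound the other factor by (F4). Every weighted interval has length at most $3b+k$, and the reference switches are independent. Together with (F1), this gives the first assertion and $\mathbb E[(W_J\eta_J)^2]\lesssim m_2(\eta_J)$.

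For $j<J$, put $Z_j=w[jb,(j+2)b)\,\eta_j$. The same argument gives $\mathbb E[Z_j^2]\lesssim m_2(\eta_j)$. The variable $Z_j$ is a function of $(U,H_{j+2})$ and has mean zero given $(U,H_j)$. Thus the terms with even $j$ are orthogonal, as are those with odd $j$. It follows that
$$\mathbb E\Big[\Big(\sum_{j<J}Z_j\Big)^2\Big]\le2\sum_{j<J}\mathbb E[Z_j^2].$$
Finally, $\sum_{j<J}W_j\eta_j=B_\sigma\sum_{j<J}Z_j$. Condition on $(U,H_M)$ and use the first assertion. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

The case $m=K$ is trivial, so let $m<K$.

For statement 1, we have $|\varphi_j|\le1+N_j+\Lambda_j$, where
$$\Lambda_j=\sum_{t\in I_j}\mathbb E_{\rm ref}[\chi_t\mid\bar A(t-1),A(t_j)].$$
For nonnegative variables $Z_t$ and increasing sigma-fields $\mathcal G_t$, the inequality
$$\Big\|\sum_t\mathbb E[Z_t\mid\mathcal G_t]\Big\|_4\le C\Big\|\sum_tZ_t\Big\|_4$$
holds with an absolute constant [14]. Under the reference chain, $N_j$ is binomial with mean $O(1+p\ell)$. Hence $\|\varphi_j\|_4\lesssim1$ and $\mathbb E_{\rm ref}[\kappa^{-2N_j}]\lesssim1$. The Cauchy–Schwarz inequality gives $m_2(\varphi_j)\lesssim1$. Apply Lemma 3, noting that $J+1\le1+pT$.

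For statement 2, the function $F=\gamma_U(\cdot,X)$ is constant under $H_0^{(m)}$. Every term (B.1) therefore vanishes.

For statement 3, let $F$ be any nondecreasing function. Its average over the bridge on $[\sigma,T)$ is nondecreasing in the earlier treatments, by the monotone coupling in Lemma 1. For $j<J$, increasing treatments in $I_j$ leaves the last $\ell$ coordinates of $H_{j+2}$ unchanged. By (B2)', $F_j$ is therefore nondecreasing on $I_j$. The same is true of $F_J$.

Lemmas 1 and 2 now give, conditionally on $(U,X)$,
$$\mathcal T(F):=\sum_j\mathbb E_j\langle\varphi_jF_j\rangle_j\ \ge\ \frac12\sum_j\mathbb E^*e_j\ \gtrsim\ \mathbb E^*|F-V_0|.\tag{C.1}$$
Take $F=\gamma_U(\cdot,X)$. By (B.1), $\tau_m=\mathbb E^*[\mathcal T(F)]$. The function $V_0$ depends only on $(U,X)$. The ratio bounds in (F2) give $1/B_\sigma\lesssim1$. Consequently
$$\Delta_m\le\mathbb E|F-V_0|\lesssim\mathbb E^*|F-V_0|\lesssim\tau_m.\qquad∎$$

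### C.2 Proof of Theorem 2

Let $\mu=\mathbb E[\Psi]$. By (B.1), and by conditioning on the other coordinates of the bridge,
$$\mu_{j,t}=q^{-1}\,\mathbb E_j\langle v_t\,\partial_tF_j\rangle_j.$$
For $j<J$, (B2) implies that the continuation after block $j+1$ does not depend on the treatments in $I_j$. So, for every $j$, $\partial_tF_j$ is an average of values of $\partial_t\gamma_U$. Under (B1)' these have one sign, and the absolute value can be taken inside the expectation.

Statement 2 of Lemma 1 gives $\|\mu\|_1\ge\frac1{10}\sum_j\mathbb E^*e_j$. Lemma 2 and the last step of C.1 then give $\|\mu\|_1\ge\Delta_m/\Gamma_m$. Thus
$$\|\mu\|_2^2\ge\frac{\Delta_m^2}{2T\Gamma_m^2}.\tag{C.2}$$
Under $H_0^{(m)}$, $\mu=0$.

Next we bound the covariance. We have $|R_t|\le\chi_t+\chi_{t+1}+q$. For $\eta_j=\sum_{t\in I_j}x_{j,t}R_t$, the Cauchy–Schwarz inequality gives
$$\eta_j^2\le(2N_j+q|I_j|)\sum_{t\in I_j}x_{j,t}^2(\chi_t+\chi_{t+1}+q).$$
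The reference mean of $\kappa^{-N_j}(2N_j+q|I_j|)$ is $\lesssim1$, both unconditionally and given any one switch. Hence $m_2(\eta_j)\lesssim q\sum_tx_{j,t}^2$. By Lemma 3 and $|Y|\le1$, the covariance matrix $\Sigma$ of $\Psi$ has operator norm at most $v=\Gamma_m/p$.

The test statistic has mean $\|\mu\|_2^2$ and variance
$$\frac{4\mu^\top\Sigma\mu}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{4v\|\mu\|_2^2}n+\frac{8Tv^2}{n^2}.$$
By Chebyshev's inequality, the size is at most $8/36$. Under the stated condition on $n$, (C.2) gives $\|\mu\|_2^2\ge100v\sqrt T/n$. The probability of acceptance is then at most $(0.04+0.0008)/0.94^2<1/4$. ∎

### C.3 Proof of Theorem 3

The upper bounds follow from Theorem 1 with median of means, and from Theorem 2. In both we take $k=\min\{m,\ell\}$ and use $pT\ge2$.

For the lower bounds we use the second moment method [16]. All outcomes are Bernoulli with mean $\gamma_U(\bar A)$, there are no covariates, and $U$ is independent of $\bar A$. The null model is $\gamma_U\equiv1/2$. If two alternatives have regression functions $\frac12+y(\bar A)$ and $\frac12+y'(\bar A)$, their likelihood ratios for $n$ subjects have null inner product
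$$(1+4\mathbb E[yy'])^n.\tag{C.3}$$
A test with both errors at most $1/4$ requires a chi-squared divergence of at least one between the null and any mixture of alternatives. Write $\xi_t=2A(t)-1$ and $a=5\varepsilon/2\le1/2$.

We also use a *biased chain*. It enters a favoured state with probability $q$ and leaves it with probability $q/2$. These probabilities satisfy (A3). The favoured state has stationary probability $2/3$, and the second eigenvalue is $1-3q/2$.

León and Perron [15] prove the following for a stationary, reversible, finite ergodic chain with second eigenvalue $\lambda\ge0$. The average of a $[0,1]$-valued function over $s$ steps exceeds its mean by at least $x$ with probability at most $\exp\{-2sx^2(1-\lambda)/(1+\lambda)\}$. For the biased chain, either tail is therefore at most
$$\exp(-3qsx^2/2).\tag{C.4}$$

*Statement 1.* Let $d=\lfloor T/b\rfloor$, and draw $A(0)$ by a fair coin. For each $0\le i<d$, the treatments at times $ib+1,\dots,ib+\ell$ follow the biased chain favouring $1-A(ib)$. All other transitions are reference transitions. This process satisfies (B2), and its law is invariant under exchanging $0$ and $1$. Put
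$$\zeta_i=\operatorname{sign}\Big(\sum_{t=ib+1}^{ib+\ell}\xi_t\Big),\qquad\operatorname{sign}(0)=0.$$
Let $U$ choose uniformly among the $2d$ nondecreasing functions $\frac12+a\xi_{ib}$ and $\frac12+a\zeta_i$.

Given $\xi_{ib}$, each value of $A(db)$ has probability at least $0.43$. The law of $X$ given $\bar A(db)$ depends only on $A(db)$. Hence
$$\inf_{\gamma'}\mathbb E|\xi_{ib}-\gamma'(X)|=\sum_x\min_{s=\pm1}\mathbb P[X=x\mid\xi_{ib}=s]\ge0.86.\tag{C.5}$$
It follows that $\Delta_m\ge0.43a\ge\varepsilon$.

The observed regression function has $y=\frac a{2d}\sum_iZ_i$, where $Z_i=\xi_{ib}+\zeta_i$. Starting the biased chain from a fixed state multiplies probabilities by at most $3$. So (C.4), with $x=1/6$, gives
$$s^2:=\mathbb E[Z_i^2]\le12e^{-q\ell/24}.$$
By symmetry, $\mathbb E[Z_i\mid\bar A(ib)]$ is a constant multiple of $\xi_{ib}$, and the constant has absolute value at most $s$. Each run of $h$ reference steps multiplies the conditional mean of $\xi_t$ by at most $e^{-2}$. Hence $|\mathbb E[Z_iZ_{i'}]|\le s^2e^{-2|i-i'|}$, and
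$$4\mathbb E[y^2]\le\frac{24a^2e^{-q\ell/24}}d.$$
By (C.3), $n^*\ge c\,d\,e^{q\ell/24}/a^2$. Since $d\ge pT/\{2(3+p\ell)\}$ and $q\ge p/2$, the lower bound follows after decreasing $c$.

*Statement 2.* Let the treatments follow the reference chain, and put $d=\lfloor(T-h)/2\rfloor\ge T/4$. For $s\in\{-1,1\}^d$, let $U$ choose uniformly among the $2d$ functions
$$\tfrac12+as_i\xi_{2i},\qquad\tfrac12-as_i\xi_{2i+1}\qquad(0\le i<d).$$
Each $s$ defines a model satisfying (B1)'. As in (C.5), $\Delta_m\ge0.86a\ge\varepsilon$. Its regression function has
$$y_s=\frac a{2d}\sum_is_i(\xi_{2i}-\xi_{2i+1}).$$
The covariance matrix $\Omega$ of these differences has diagonal entries $4q$ and off-diagonal entries $-4q^2(1-2q)^{2|i-i'|-1}$. Its absolute row sums, and hence its operator norm, are at most $6q$.

Let $s$ and $s'$ be independent and uniform. By (C.3) and $\cosh x\le e^{x^2/2}$, the likelihood ratio of the mixture has second moment at most
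$$\mathbb E\exp\Big(\frac{na^2}{d^2}\,s^\top\Omega s'\Big)\le\exp\Big(\frac{18n^2a^4q^2}{d^3}\Big).$$
Therefore $n^*\ge c\,d^{3/2}/(qa^2)$, as required.

*Statement 3.* Again use the reference chain, and let $d=\lfloor T/h\rfloor$. For a function $s:\{-1,1\}^d\to\{-1,1\}$, set
$$\gamma(\bar A)=I\big(\xi_0=s(\xi_h,\xi_{2h},\dots,\xi_{dh})\big).$$
Given $\underline A(h)$, each value of $\xi_0$ has probability at least $0.43$. Thus $\Delta_m\ge0.43$ for every $s$.

Choose $s$ uniformly. Whenever the $n$ observed arguments of $s$ are distinct, the outcomes are independent fair coins. Each argument has probability at most $0.57^d$. The mixture is therefore within total variation distance $n^2\,0.57^d/2$ of the null, and $n^*\ge0.57^{-d/2}\ge ce^{cpT}$. ∎

### C.4 Proof of Theorem 4

We first prove that
$$0\le\theta^{(K)}-\theta_m\le\Gamma_m^r\,\tau_m.\tag{C.6}$$
For $m=K$ all three terms are zero. Let $m<K$. Since $k=m$, each of $X=1_m$ and $X=0_m$ has probability $\rho_m$ under $\mathbb E^*$, given $U$.

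For a set $S$ with $S'=S\cap[0,T)\ne\emptyset$, put
$$P_{a,S}=\mathbb P^*\big[A(t)=1\text{ for all }t\in S'\ \big|\ U,\ X=a_m\big].$$
The other sets contribute equally to $\theta^{(K)}$ and $\theta_m$. Hence
$$\theta^{(K)}-\theta_m=\mathbb E\sum_{S:\,S'\ne\emptyset}\psi_S(U)\big\{1-P_{1,S}+I(S=S')P_{0,S}\big\}\ge0.\tag{C.7}$$

The functional $\mathcal T$ in (C.1) is linear and vanishes on constants. Apply (C.1) to each monomial, and keep only the contributions of $X=1_m$ and $X=0_m$. This gives
$$\tau_m\gtrsim\rho_m\,\mathbb E\sum_{S:\,S'\ne\emptyset}\psi_S(U)\big\{P_{1,S}(1-P_{1,S})+I(S=S')P_{0,S}(1-P_{0,S})\big\}.\tag{C.8}$$

It remains to bound $P_{1,S}$ and $1-P_{0,S}$ from below. Mark the blocks that meet $S'$, and also the last block if $M\ge1$. Given $X=a_m$, require every marked block to equal $a$, and every block immediately before a marked one to end in $a$. This involves at most $2(r+1)$ blocks. By (F3), each requirement has conditional probability at least $c_0$.

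The final bridge then equals $a$ throughout with probability at least $(1-q)^{b+h}$. So
$$\min\{P_{1,S},\,1-P_{0,S}\}\ge c_0^{2(r+1)}(1-q)^{b+h}.$$
Since $1/\rho_m\lesssim1$, comparison of (C.7) and (C.8) proves (C.6).

*Statement 1.* By Lemma 3, the variable whose mean defines $\theta_m$ has second moment at most $\Gamma_m$. Together with Theorem 1, this shows that all the estimates in $\mathcal C$ are within their radii with probability at least $1-\sum_i\alpha/(2i^2)\ge1-\alpha$. On this event, (C.6) shows that every interval in the intersection contains $\theta^{(K)}$.

Take $i=\lceil m^*/h\rceil$. Then $\tau_{m_i}=0$, so the $i$th interval has length at most $4\Gamma_{m_i}^r\varrho_i$. The stated bound follows from $m_i\le m^*+h$ and $i\le1+pm^*$.

*Statements 2 and 3.* Let the treatments follow the stationary biased chain favouring $1$. Choose $r$ disjoint time intervals of length $\lfloor K/r\rfloor$, and let $Z_1,\dots,Z_r$ be the average treatments on them. Put
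$$Q=\prod_{i=1}^r(Z_i-2/3).$$
By (C.4), Hölder's inequality and $|Q|\le1$, we have $\mathbb E[Q^2]\le C_rN^{-r}$. Moreover, $|Q(1_K)-Q(0_K)|\ge3^{-r}$.

Compare Bernoulli outcomes with means $\gamma_0\in[1/4,1/2]$ and $\gamma_0+aQ$, where
$$a=c_r'\min\{1,\sqrt{N^r/n}\},\qquad c_r'\le2^{-r-2}.$$
The chi-squared divergence for one subject is at most $6a^2\mathbb E[Q^2]$. For small $c_r'$, the two samples are thus within total variation distance $1/10$. An interval valid under both models contains both values of $\theta^{(K)}$ with probability at least $1-2\alpha-1/10\ge1/2$ under $\gamma_0$. Its length is then at least $3^{-r}a$.

Three choices complete the proof.

- Use the construction with $r=1$ and $\gamma_0\equiv1/2$. Both models satisfy (B3), and the first has $m^*=1$. This gives the first bound in statement 2.
- Take $\gamma_0=\frac14+2^{-r-2}\prod_i(1+Z_i)$. All coefficients of $\gamma_0$ and $\gamma_0+aQ$ are nonnegative. This gives the second bound in statement 2.
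- Take $\gamma_0\equiv1/2$ with general $r$. Both models have interactions of order at most $r$. This gives statement 3. ∎
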